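# Sharp Limits of Sliced Distribution Matching in Ergodic Control with Gaussian Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergodic control asks that the states visited by a system be distributed like a given target. We determine how closely $T$ states of a discrete-time system can match a fixed Gaussian mixture when each step is perturbed by fixed, nondegenerate Gaussian noise. Independent sampling gives sliced distances of order $T^{-1/2}$. We prove that no dynamics and no feedback policy gain more than a factor of order $(\log T)^{1/4}$ in the sliced 1-Wasserstein and Cramér distances. We obtain different logarithmic factors for the sliced Kolmogorov–Smirnov distance and for a percentile-windowed distance. Fully actuated systems attain all four rates if every mixture component is at least as wide as the noise and one is strictly wider. If, in addition, one component covariance dominates the others, we find the exact asymptotic constant for the Cramér distance.

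## I. Introduction

Tzikas et al. [1] compare two distributions by averaging, over random directions, a distance between the cumulative distribution functions (CDFs) of their projections. They use the result as an objective for ergodic control [2], [3], and drive it close to zero for a noise-free unicycle and a Gaussian mixture model (GMM) target. They leave open how much the selection of half-spaces matters.

We ask how far this objective can be reduced once Gaussian process noise is added to their dynamics. Errors are then made at every step, but a controller that remembers the trajectory can repair them later. The difficulty is that every repair is itself blurred by the noise.

*We determine the optimal rate for four objectives of this type. The lower bounds hold for all dynamics and all history-dependent policies. The matching upper bounds hold for fully actuated systems and targets that are wider than the noise (Definition 3).* The rates are listed in Table I. They are asymptotic in $T$, with the dimension, noise and target fixed.

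**Table I.** Optimal rates, with $L=\log T$.

| Sliced distance | Rate |
|---|---|
| 1-Wasserstein and Cramér | $\epsilon_1=\epsilon_2=T^{-1/2}L^{-1/4}$ |
| Kolmogorov–Smirnov (KS) | $\epsilon_\infty=T^{-1/2}L^{-1/4}(\log L)^{1/2}$ |
| Windowed, as in the experiments of [1] | $\epsilon_{\rm win}=T^{-1/2}L^{-1/2}(\log L)^{1/2}$ |

*For the Cramér distance and mixtures with a widest component, we also identify the optimal constant.* For example, with noise $\mathcal N(0,\sigma^2I)$ and target $\mathcal N(0,\tau^2I)$, $\tau>\sigma$, the optimal expected distance in every fixed dimension is

$$
\frac{1+o(1)}{\sqrt{\pi T}}\left(\frac{\sigma\tau\,\operatorname{artanh}(\sigma/\tau)}{\log T}\right)^{1/4}.
$$

Section II reviews related results and Section III states the problem. Section IV proves the lower bounds, and Section V gives a policy that attains them. Section VI finds the constant. Section VII transfers the rates to the unicycle of [1] with position noise.

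## II. Prior Work on Convergence Rates

Recent guarantees for ergodic trajectories include a square-root rate in the number of independent cycles [4] and sliced Wasserstein rates for given Markov processes [5]. *We optimize over all policies, including non-Markov ones. We know of no earlier sharp rate for this noisy discrete-time problem.*

If points can be placed exactly, error $O(T^{-1/2-1/(2n)})$ is possible on all half-spaces of $\mathbb R^n$ [6]. For certain uniform targets, the error averaged over directions can be $T^{-1}$ up to logarithms [7], [8]. Even weak control gives polynomial gains over independent sampling. Examples are online thinning [9], which also works by adapting the sampling density to past errors, and moving a few sample points [10]. *We show that Gaussian noise added after each decision removes every polynomial gain.*

The closest techniques come from the estimation of normal mixtures. The frequency scale $\sqrt{\log T}$ is familiar there. Kim [11] perturbs mixing densities by deconvolved Hermite functions, as we do, and Jung and Gao [12] compare distances between mixtures using Hermite kernels. We also borrow positive polynomial majorants and Sonin's monotonicity argument [13], maximally flat filters [14], and the second-moment method of Salem and Zygmund [15]. *Our main analytic step, Lemma 4, locates the exact ellipsoid of frequencies that a controller can correct.*

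## III. The Noisy Ergodic Control Problem

Fix $n\ge1$ and a covariance $W\succ0$, and let $\phi_W$ be the density of $\mathcal N(0,W)$. We consider

$$
x_t=y_t+w_t,\qquad y_t=f(x_{t-1},u_{t-1}),\qquad w_t\sim\mathcal N(0,W).
$$

The noise is adapted to a filtration $(\mathcal F_t)$, and $w_t$ is independent of $\mathcal F_{t-1}$.

**Definition 1 (Policy).** A policy is any sequence $y_1,\dots,y_T$ in $\mathbb R^n$ with $y_t$ measurable with respect to $\mathcal F_{t-1}$. It may be randomized and may depend on $T$.

Every causal controller for every $f$ produces a policy. We call the system *fully actuated* if $f(x,\cdot)$ has a jointly measurable right inverse, as for $f(x,u)=x+u$ with unconstrained $u$. Such a system can implement every policy.

For a finite signed measure $\rho$, write $F^q_\rho(b)=\rho\{x:q^\top x\le b\}$ and $\hat\rho(\xi)=\int e^{\mathrm i\xi^\top x}d\rho$. Let $\mu_T=T^{-1}\sum_{t=1}^T\delta_{x_t}$. The target $\mu$ is a finite GMM with weights $\lambda_j>0$ and covariances $\Sigma_j\succ0$.

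**Definition 2 (Optimal distance).** For $q$ uniform on the unit sphere, let

$$
\Delta_\bullet(\mu_T,\mu)=\mathbb E_q\|F^q_{\mu_T-\mu}\|_\bullet,\qquad
V_\bullet(T)=\inf_{\text{policies}}\mathbb E\,\Delta_\bullet(\mu_T,\mu).
$$

**Definition 3 (Wide target).** The target is wider than $W$ if $\Sigma_j\succeq W$ for all $j$ and, after relabeling, $\Sigma_1\succ W$.

A wide target equals $\nu*\phi_W$ for a probability measure $\nu$. For $\Sigma\succ W$, define

$$
\Gamma(\Sigma)=\int_0^1\left(W^{-1}-u^2\Sigma^{-1}\right)^{-1}du. \tag{1}
$$

### Specific Cases

- The norms of $L^p(\mathbb R)$, $p=1,2,\infty$, give the sliced 1-Wasserstein, Cramér and KS distances.
- Let $I_q$ run from the $0.5$th to the $99.5$th percentile of the projected target, and set $\|D\|_{\rm win}=|I_q|^{-1}\int_{I_q}|D|$. This seminorm gives the unsmoothed loss of the control experiments in [1], in the limit of many half-spaces.

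Throughout, $L=\log T$ and $T$ is large. Positive constants $c,C$ may depend on $n,W,\mu$ and fixed auxiliary parameters, but not on $T$, $q$ or the policy.

## IV. A Lower Bound for Every Policy

We first construct a test function whose conditional mean the controller can barely change.

**Lemma 1 (Test function).** For each integer $k\ge1$ there are real numbers $(a_j)_{|j|\le2k}$ with $a_0\ge1/\pi$, $|a_j|\le1$ and $\sum|a_j|\le3$ that have the following property. For $0<s\le\sigma$ and $b\in\mathbb R$, the function

$$
\Psi_b=\sum_j a_j\mathbf 1_{(b+js,\;b+(j+1)s]}
$$

satisfies $|\mathbb E\Psi_b(z)|\le(2ks^2/\sigma^2)^k$ for every Gaussian $z$ of variance at least $\sigma^2$.

*Proof.* Let $Y$ be binomial with $2k$ trials and success probability $\sin^2(\theta/2)$. Put

$$
a(\theta)=\mathbb E(Y/k-1)_+=\sum_{|j|\le 2k}a_je^{\mathrm ij\theta}.
$$

This function is even and takes values in $[0,1]$. Jensen's inequality gives $a(\theta)\ge(-\cos\theta)_+$, so $a_0\ge1/\pi$. The derivative in the success probability lies in $[0,2]$, so $|a'|\le1$ and $\sum j^2a_j^2\le1$. By Cauchy–Schwarz, $\sum|a_j|\le1+\pi/\sqrt3<3$. Finally,

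$$
a(\theta)\le\mathbb P(Y\ge k)\le\tbinom{2k}{k}\sin^{2k}(\theta/2)\le\theta^{2k}.
$$

Parseval's identity now gives

$$
|\mathbb E\Psi_b(z)|\le\frac1{2\pi}\int s(s\omega)^{2k}e^{-\sigma^2\omega^2/2}d\omega\le(2ks^2/\sigma^2)^k.\qquad\blacksquare
$$

**Theorem 1 (Lower bounds).** For every GMM target, policy, unit vector $q$ and $\bullet\in\{1,2,\infty,{\rm win}\}$,

$$
\mathbb E\|F^q_{\mu_T-\mu}\|_\bullet\ge c\,\epsilon_\bullet .
$$

In particular, $V_\bullet(T)\ge c\,\epsilon_\bullet$.

*Proof.* Put $D=F^q_{\mu_T-\mu}$ and $z_t=q^\top x_t$. We may assume $\mathbb E\|D\|_\bullet\le T^{-1/2}$. Let $\sigma^2$ be the smallest eigenvalue among $W$ and the $\Sigma_j$. For a fixed $\ell>0$, the window $I_q$ contains an interval of length $3\ell$ on which the projected target density is at least $c$. Let $J$ be the middle third of that interval.

For the $L^p$ norms, take $k=\lceil L\rceil$ and $s=\sigma/(e\sqrt{2k})$. For the window, take $k=\lceil3L/\log L\rceil$ and $s=\ell/(2k+1)$, so that $\Psi_b$ is supported in $I_q$ for $b\in J$. In both cases, the bound in Lemma 1 is at most $T^{-2}$. Define

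$$
\zeta_t^b=\Psi_b(z_t)-\mathbb E[\Psi_b(z_t)\mid\mathcal F_{t-1}],\qquad M_b=\sum_t\zeta^b_t .
$$

Lemma 1 applies to the conditional law of $z_t$ and to each target component. Hence

$$
M_b=T\sum_ja_j\big[D(b+(j+1)s)-D(b+js)\big]+O(1/T). \tag{2}
$$

Counting the visits to $(b,b+s]$ gives, for $b\in J$,

$$
\sum_t(\zeta^b_t)^2\ge cT\big(cs-|D(b)|-|D(b+s)|\big). \tag{3}
$$

The conditional density of $z_t$ is bounded, so $\mathbb E[(\zeta_t^b)^2\mid\mathcal F_{t-1}]\le Cs$. Also, $|\zeta_t^b|\le2$.

*Integral norms.* We have $\mathbb E\int_{I_q}|D|\le CT^{-1/2}=o(s)$. By (3), $\mathbb EM_b^2\ge cTs$ on at least half of $J$. The martingale Rosenthal inequality [16] gives

$$
\mathbb EM_b^4\le C\,\mathbb E\Big(\sum_t\mathbb E[(\zeta_t^b)^2\mid\mathcal F_{t-1}]\Big)^2+C\sum_t\mathbb E(\zeta_t^b)^4\le C(Ts)^2 .
$$

On that half of $J$, Hölder's inequality yields

$$
\mathbb E|M_b|\ge(\mathbb EM_b^2)^{3/2}(\mathbb EM_b^4)^{-1/2}\ge c\sqrt{Ts}.
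$$

By (2), $\int_J|M_b|\,db\le CT\|D\|_\bullet+C/T$. Therefore $\mathbb E\|D\|_\bullet\ge c\sqrt{s/T}$, which is the claim for $\bullet\in\{1,2,{\rm win}\}$.

*The KS norm.* Take a grid of $N\asymp1/s$ points in $J$ with spacing $s$. Let $\rho_d=\sum_j|a_ja_{j+d}|$, so $\sum_d\rho_d\le9$. For grid points with $b-b'=ds$,

$$
\mathbb E[\zeta_t^b\zeta_t^{b'}\mid\mathcal F_{t-1}]\le C_0s\rho_d+T^{-4}.
$$

Define $\theta>0$ by $18C_0\theta^2Ts=\log N$, and put $\Pi_b=\prod_t(1+\theta\zeta_t^b)$. The factors are positive because $\theta\to0$. Thus $\mathbb E\Pi_b=1$ and

$$
\mathbb E\,\Pi_b\Pi_{b'}\le e^{T^{-3}}N^{\rho_d/18}\le e^{T^{-3}}\big(1+\rho_d\sqrt N/9\big).
$$

The grid average of $\Pi_b$ therefore has variance $O(N^{-1/2})$. With probability tending to one, some $\Pi_b$ is at least $1/2$, and $\|D\|_\infty\le T^{-1/4}$ by Markov's inequality. For that $b$, (3) and the inequality $\log(1+u)\le u-u^2/4$, $|u|\le1/2$, give

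$$
\theta M_b\ge c\theta^2Ts-\log2 .
$$

Hence $M_b\ge c\sqrt{Ts\log N}$, and (2) yields $\|D\|_\infty\ge c\,\epsilon_\infty$. $\blacksquare$

The theorem holds in each direction, so no other law for $q$ can avoid it.

## V. A Two-Phase Algorithm

Let the target be wider than $W$, and translate it so that its first component is centered. Then $\nu\ge\lambda_1\nu_1$, where $\nu_1$ is the density of $\mathcal N(0,\Sigma_1-W)$. The following policy samples for most of the horizon and then makes one correction.

> **Algorithm 1.** Sample, then repair
>
> 1. Set $T_2=\lceil T/L^2\rceil$ and $T_1=T-T_2$.
> 2. Draw $y_1,\dots,y_{T_1}$ independently from $\nu$.
> 3. Form $S=\sum_{t\le T_1}(\delta_{x_t}-\mu)$.
> 4. From $S$, compute a function $g$ with $\int g=0$, as specified below. Set $Z=\sup|g|/\nu_1$.
> 5. If $Z\le\lambda_1T_2$, draw the remaining $y_t$ independently from $\nu-g/T_2$. Otherwise draw them from $\nu$.

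**Lemma 2 (Repair).** Put $v=g*\phi_W$. If $\mathbb EZ\le T^{1-c}$, then in all four cases

$$
T\,\mathbb E\|F^q_{\mu_T-\mu}\|_\bullet\le\mathbb E\|F^q_{S-v}\|_\bullet+C\sqrt T/L .
$$

*Proof.* Consider the centered sum of $N$ independent point masses with common law at most $2\mu$. Its projected CDF has mean squared norm at most $CN$. For $p=\infty$, this follows from the Dvoretzky–Kiefer–Wolfowitz inequality. In the other cases it follows from the binomial variance, Minkowski's inequality and the Gaussian tails of $\mu$.

This bound applies to $S$ and, conditionally, to the centered sum $S'$ of the second phase. If the test in line 5 succeeds, then $T(\mu_T-\mu)=S-v+S'$. Otherwise it equals $S+S'$. Failure has probability at most $CL^2T^{-c}$, so Cauchy–Schwarz completes the proof. $\blacksquare$

### A. Hermite Coordinates

Given $\Sigma\succ W$, simultaneous diagonalization and rescaling produce coordinates in which

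$$
W=\operatorname{diag}(r_i),\qquad\Sigma=\operatorname{diag}(1/r_i),\qquad\Gamma(\Sigma)=\operatorname{diag}(\gamma_i),
$$

where $0<r_i<1$ and $\gamma_i=\operatorname{artanh}r_i$. Directions and frequencies transform dually, which preserves $q^\top x$ and $q^\top\Gamma q$. The length of $q$ stays between two constants. In this section, $\Sigma=\Sigma_1$.

The orthonormal Hermite functions satisfy [13]

$$
|h_k|\le1,\qquad \hat h_k=\sqrt{2\pi}\,\mathrm i^kh_k,\qquad h_k''=(x^2-2k-1)h_k .
$$

Both $xh_k$ and $h_k'$ are combinations of $h_{k-1}$ and $h_{k+1}$ with coefficients $O(\sqrt{k+1})$. In particular, $\int(1+|x|)|h_k|$ grows at most polynomially. The differential equation places all zeros of $h_k$ in $x^2<2k+1$. By comparison with an exponential, it also gives, for fixed $\eta>0$,

$$
|h_j(x)|\le e^{-c_\eta k}\quad\text{if }j\le k\text{ and }|x|\ge(1+\eta)\sqrt{2k+1}. \tag{4}
$$

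For $|r|<1$, define

$$
G^r_k(y)=\frac{e^{-k\operatorname{artanh}r}}{\sqrt{1+r}}\;h_k\Big(\frac y{\sqrt{1-r^2}}\Big)\exp\Big(\frac{ry^2}{2(1-r^2)}\Big).
$$

The Hermite generating function gives

$$
\sum_kG_k^r(y)\frac{z^k}{\sqrt{k!}}=\frac{\pi^{-1/4}e^{z^2/2}}{\sqrt{1+r}}\exp\Big(-\frac{(y-\sqrt2z)^2}{2(1+r)}\Big).
$$

Variances add under convolution, so $h_k*\phi_r=G_k^r$ and $G_k^{-r}*\phi_r=h_k$ for $r>0$. This is a form of [11, Lemma 2.1]. The tensor products, indexed by $\alpha\in\mathbb N_0^n$, obey

$$
|G^{-r}_\alpha|\le Ce^{\gamma^\top\alpha}\nu_1,\qquad|G^r_\alpha(y)|\le e^{-\gamma^\top\alpha}e^{y^\top(\Sigma-W)^{-1}y/2}. \tag{5}
$$

Thus any finite sum $v=\sum v_\alpha h_\alpha$ with zero integral can serve as the correction. We take $g=\sum v_\alpha G_\alpha^{-r}$, for which

$$
Z\le C\sum_\alpha|v_\alpha|e^{\gamma^\top\alpha}. \tag{6}
$$

### B. Distances on the Whole Line

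**Theorem 2 (Upper bounds).** If the target is wider than $W$, then $V_p(T)\le C\epsilon_p$ for $p=1,2,\infty$. Moreover, with $\Gamma=\Gamma(\Sigma_1)$,

$$
\limsup_{T\to\infty}V_2(T)/\epsilon_2\le\pi^{-1/2}\,\mathbb E_q(q^\top\Gamma q)^{1/4}.
$$

*Proof.* Fix $\eta\in(0,1/3)$. Choose a smooth even $\hat\chi$ with values in $[0,1]$ that equals $1$ for $\xi^\top\Gamma\xi\le1-3\eta$ and $0$ for $\xi^\top\Gamma\xi\ge1-2\eta$. Let $\hat\chi_L(\xi)=\hat\chi(\xi/\sqrt L)$. We aim to cancel the low-frequency error

$$
\chi_L*S=\sum_\alpha S_\alpha h_\alpha,\qquad S_\alpha=\int(\chi_L*h_\alpha)\,dS .
$$

Independence gives $\mathbb E|S_\alpha|\le\sqrt T\|\chi_L*h_\alpha\|_{L^2(\mu)}\le C\sqrt T$.

Let $\Lambda_\alpha=\sum_i\gamma_i(2\alpha_i+1)$ and $\tilde h_\alpha=h_\alpha-(\int h_\alpha/\int h_0)h_0$. Use the correction

$$
v=\sum_{\Lambda_\alpha\le(1-\eta)L}S_\alpha\tilde h_\alpha .
$$

It has zero integral, and (6) gives $\mathbb EZ\le L^CT^{1-\eta/2}$. Hence Lemma 2 applies.

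We next bound the omitted terms. If $\Lambda_\alpha>(1-\eta)L$, then on the support of $\hat\chi_L$,

$$
h_\alpha(\xi)=-\frac{\sum_i\gamma_i\partial_i^2h_\alpha(\xi)}{\Lambda_\alpha-\xi^\top\Gamma\xi},\qquad\Lambda_\alpha-\xi^\top\Gamma\xi\ge\eta\Lambda_\alpha .
$$

There the reciprocal of the denominator, and each of its derivatives, is $O(1/\Lambda_\alpha)$. Substitute this identity $j$ times into $\int\hat\chi_L(\xi)e^{-\mathrm i\xi^\top x}h_\alpha(\xi)d\xi$, integrating by parts each time. We obtain

$$
|\chi_L*h_\alpha(x)|\le C_jL^{n/2}(1+|x|)^{2j}\Lambda_\alpha^{-j}.
$$

Since $\chi_L*S$ has zero integral, $\chi_L*S-v$ is the sum of the omitted $S_\alpha\tilde h_\alpha$. Also, $\|F^q_{\tilde h_\alpha}\|_p\le C\int(1+|x|)|\tilde h_\alpha|$ grows at most polynomially in $|\alpha|$. A large fixed $j$ therefore gives $\mathbb E\|F^q_{\chi_L*S-v}\|_p\le C\sqrt T/L$.

It remains to estimate

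$$
U(b)=F^q_{S-\chi_L*S}(b)=\int\chi(x)\big[F^q_S(b)-F^q_S(b-q^\top x/\sqrt L)\big]dx .
$$

The modulus $\Omega_p(s)=\sup_{|u|\le s}\mathbb E\|F_S^q-F_S^q(\cdot-u)\|_p$ is subadditive, so $\mathbb E\|U\|_p\le C\Omega_p(s)$ with $s=L^{-1/2}$. For $p=1$,

$$
\Omega_1(s)\le\sqrt T\int\mu\{|q^\top x-b|\le s\}^{1/2}db\le C\sqrt{Ts}.
$$

For $p=\infty$, we use [17, Proposition 2.1]. Over intervals of probability at most $a\le1/2$, the largest absolute centered count of at most $T$ i.i.d. points has expectation at most $C\sqrt{Ta\log(1/a)}+C\log(1/a)$. Thus $\Omega_\infty(s)\le C\sqrt{Ts\log(1/s)}$.

For $p=2$, Plancherel's identity and $\mathbb E|\hat S|^2\le T$ give

$$
\mathbb E\|U\|_2^2\le\frac T{2\pi}\int\frac{(1-\hat\chi_L(\omega q))^2}{\omega^2}d\omega\le\frac T\pi\Big(\frac{q^\top\Gamma q}{(1-3\eta)L}\Big)^{1/2}.
$$

Apply Lemma 2 and average over $q$. Letting $\eta\to0$ gives the constant. $\blacksquare$

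### C. The Windowed Distance

A correction that may be large outside the window can oscillate faster inside it.

**Theorem 3 (Windowed upper bound).** If the target is wider than $W$, then $V_{\rm win}(T)\le C\epsilon_{\rm win}$.

*Proof.* We use Hermite coordinates. After rescaling $(q,b)$, it suffices to treat $|q|=1$ and $|b|\le R$ for a fixed $R\ge1$. Let $d=\lfloor c_0L/\log L\rfloor$.

The Fourier partial sum $\frac2\pi\sum_{j\le d,\ j\text{ odd}}\sin(j\theta)/j$ is an odd polynomial $P$ in $u=\sin\theta$. It has degree at most $d$, its coefficients are bounded by $C^d$, and

$$
|P(u)-\tfrac12\operatorname{sgn}u|\le C/(1+d|u|),\qquad|u|\le1.
$$

Define

$$
Q(q,b)=\int P\Big(\frac{b-q^\top x}{R+|x|}\Big)dS(x).
$$

Because $S$ has zero mass, $F_S^q(b)=\frac12\int\operatorname{sgn}(b-q^\top x)dS$ almost surely. The projections of $(R+|x|)^2\mu$ have uniformly bounded densities, so

$$
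\mathbb E|F^q_S(b)-Q(q,b)|^2\le CT\int\frac{(R+|x|)^2\,d\mu}{(1+d|b-q^\top x|)^2}\le\frac{CT}d. \tag{7}
$$

The function $Q$ is an odd polynomial in $(q,b)$ of degree at most $d$. The expected sum of its absolute coefficients is at most $C^d\sqrt T$.

We now realize each monomial $q^\beta b^i$ of $Q$, approximately, as a projected CDF. Put $l=|\beta|+1$, so that $i+l$ is even. Let $\varphi$ and $\phi$ be the standard normal densities on $\mathbb R$ and $\mathbb R^n$. Expanding an even polynomial in Hermite polynomials gives

$$
A(b):=\frac{i!\,b^{i+l}}{(i+l)!}\,e^{-b^2/2}\sum_{j=0}^d\frac{(b^2/2)^j}{j!}=\sum_{j=0}^{2d}\tau_j\varphi^{(2j)}(b),\qquad|\tau_j|\le d^{Cd}.
$$

On the complex disc $|b|\le R+1$, this function differs from $i!\,b^{i+l}/(i+l)!$ by at most $C^d/(l!\,d!)$. Cauchy's estimate gives $|A^{(l)}(b)-b^i|\le C^d/d!$ on $[-R,R]$. The function

$$
\sum_j\tau_j\,\partial^\beta(\nabla^2)^{j+1}\phi
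$$

has zero integral and projected CDF $q^\beta A^{(l)}(b)$.

Let $v$ be obtained by replacing each monomial of $Q$ with its function. Then $\mathbb E|F_v^q(b)-Q(q,b)|\le\sqrt T\,C^d/d!$. Moreover, $v$ is a combination of $h_\alpha$ with $|\alpha|\le5d+2$, and the expected sum of its absolute coefficients is at most $d^{Cd}\sqrt T$. For small $c_0$, (6) gives $\mathbb EZ\le T^{3/4}$. Lemma 2 and (7) now yield $V_{\rm win}(T)\le C/\sqrt{Td}$. $\blacksquare$

The selection of half-spaces thus affects the optimal rate itself. Ignoring one percent of each projection changes the power of $\log T$.

## VI. The Exact Constant

We show that frequencies outside the ellipsoid $\xi^\top\Gamma\xi\le L$ cannot be corrected. The reason is that the empirical distribution of the $y_t$ is a nonnegative measure. The next lemma lets us exploit this.

**Lemma 3 (Majorant).** There are coefficients $|b_{kj}|\le C(k+1)^C$ such that $|h_k|\le\sum_{j\le k+4}b_{kj}h_j$ on $\mathbb R$.

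*Proof.* Let $l=\lceil(k+1)/2\rceil$. Sonin's function $h_l^2+h_l'^2/(2l+1-x^2)$ has derivative $2xh_l'^2/(2l+1-x^2)^2$, and its value at zero is at least $cl^{-1/2}$. Therefore

$$
H(x):=(h_l^2+h_l'^2)(x/\sqrt2)\ge cl^{-1/2}\qquad\text{for }x^2\le4l .
$$

Let $u=h_k$ for even $k$ and $u=xh_k$ for odd $k$. Then $u\ge|h_k|$ for $x^2\ge2k+1$. It follows that $|h_k|\le u+C(k+1)H$ everywhere. The right side is $e^{-x^2/2}$ times a polynomial of degree at most $k+4$, and its $L^2$ norm is polynomially bounded. $\blacksquare$

Below, $a\lessapprox b$ means $a\le L^Cb$.

**Lemma 4 (Sharp bandwidth).** Let $\Sigma\succ W$ and $\Gamma=\Gamma(\Sigma)$. Let $\nu$ be a probability measure with $\int e^{y^\top(\Sigma-W)^{-1}y/2}d\nu<\infty$, and fix $A,\eta>0$. There is $\delta>0$ such that the following holds for large $T$. If $m\ge0$ has mass at most one and support in $|y|\le L$, and $v=(m-\nu)*\phi_W$ satisfies $\|\hat v\|_\infty\le L^AT^{-1/2}$, then

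$$
|\hat v(\xi)|\le T^{-1/2-\delta}\qquad\text{whenever }\xi^\top\Gamma\xi\ge(1+\eta)L. \tag{8}
$$

*Proof.* Use the Hermite coordinates of $\Sigma$ and write $G_\alpha=G_\alpha^r$.

*Step 1: absolute moments.* For $|\alpha|=O(L^2)$, Parseval's identity gives

$$
\Big|\int G_\alpha\,d(m-\nu)\Big|=\Big|\int h_\alpha v\Big|\lessapprox T^{-1/2}.
$$

By (5), $\int|G_\alpha|d\nu\le Ce^{-\gamma^\top\alpha}$. Hence $|\int G_\alpha dm|\lessapprox T^{-1/2}+e^{-\gamma^\top\alpha}$.

In one coordinate, Lemma 3 reads $|G_k|\le\sum_{j\le k+4}b_{kj}e^{-\gamma(k-j)}G_j$. Multiply these inequalities over the coordinates and integrate against $m\ge0$. This gives

$$
\int|G_\alpha|\,dm\lessapprox T^{-1/2}+e^{-\gamma^\top\alpha}.
$$

On the support of $m$, (5) gives $|G_\alpha|\le e^{CL^2-\gamma^\top\alpha}$. So the indices with $|\alpha|>C'L^2$ contribute at most $1/T$ in total, for large $C'$. Consequently, for any multi-index $k$ with $\gamma^\top k\ge L/2$,

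$$
\sum_{\alpha:\ \alpha_i\ge k_i-1\ \forall i}\ \int|G_\alpha|\,d(m+\nu)\lessapprox T^{-1/2}. \tag{9}
$$

The same holds for the marginals on any set of coordinates, since they inherit the hypotheses.

*Step 2: the cutoff.* Fix $\xi$ as in (8). Since $|\hat v(\xi)|\le2e^{-\xi^\top W\xi/2}$, we may assume $\xi^\top W\xi\le2L$. Let $I=\{i:|\xi_i|>\kappa\sqrt L\}$, with a fixed $\kappa$ so small that $B:=\sum_{i\in I}\gamma_i\xi_i^2\ge(1+\eta/2)L$. For $i\in I$, put $k_i=\lceil L\xi_i^2/(2B)\rceil$. Then

$$
\sum_{i\in I}\gamma_ik_i\ge L/2,\qquad k_i\asymp L,\qquad|\xi_i|\ge(1+2c_1)\sqrt{2k_i+1}
$$

for some $c_1>0$.

*Step 3: one coordinate.* Take $i\in I$ and suppress the subscript. The Fourier transform of $\phi_r(\cdot-y)$ is

$$
E(z)=e^{\mathrm iyz-rz^2/2}=\sqrt{2\pi}\sum_j\mathrm i^jG_j(y)h_j(z).
$$

Write $E=\mathcal P+\mathcal R$, where $\mathcal P$ contains the terms $j<k$. The operator $\mathcal D=\partial_z+rz-\mathrm iy$ annihilates $E$. It is tridiagonal in the Hermite basis, and $y$ occurs only on its diagonal. So $\mathcal{DR}=-\mathcal{DP}$ has components only along $h_{k-1}$ and $h_k$. Reading the first from $\mathcal{DR}$ and the second from $\mathcal{DP}$ gives

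$$
|\mathcal{DR}(z)|\le C\sqrt k\,\big(|G_k(y)h_{k-1}(z)|+|G_{k-1}(y)h_k(z)|\big).
$$

Solving this first-order equation from zero yields

$$
|\mathcal R(\xi)|\le e^{-r\xi^2/2}|\mathcal R(0)|+\int_{|z|\le|\xi|}e^{-r(\xi^2-z^2)/2}|\mathcal{DR}(z)|\,dz .
$$

For $|z|\le(1+c_1)\sqrt{2k+1}$, the exponential factor is at most $e^{-cL}$. For the remaining $z$, the Hermite functions are that small by (4). Since $|\mathcal R(0)|\le\sqrt{2\pi}\sum_{j\ge k}|G_j(y)|$,

$$
|\mathcal R(\xi)|\le e^{-cL}\sum_{j\ge k-1}|G_j(y)|. \tag{10}
$$

*Step 4: all coordinates.* By (10), $|E_i|\le1$, and (9) for the marginals on $I$,

$$
\Big|\int\prod_{i\in I}\mathcal R_i(\xi_i)\prod_{i\notin I}E_i(\xi_i)\,d(m-\nu)\Big|\lessapprox e^{-cL}T^{-1/2}.
$$

Expand each $\mathcal R_i=E_i-\mathcal P_i$. The term with no $\mathcal P_i$ is $\hat v(\xi)$. The term with $\mathcal P_i$ exactly on a nonempty set $I'\subseteq I$ is

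$$
\pm\sum_{\alpha_i<k_i,\ i\in I'}h_\alpha(\xi_{I'})\int h_\alpha(z)\,\hat v(z,\xi_{(I')^c})\,dz .
$$

By (4) and the bound on $\|\hat v\|_\infty$, its modulus is also $\lessapprox e^{-cL}T^{-1/2}$. This proves (8). $\blacksquare$

**Theorem 4 (Exact constant).** Suppose the target is wider than $W$ and $\Sigma_j\preceq\Sigma_1$ for all $j$. Then

$$
\lim_{T\to\infty}\sqrt T\,(\log T)^{1/4}\,V_2(T)=\frac1{\sqrt\pi}\,\mathbb E_q\big(q^\top\Gamma(\Sigma_1)q\big)^{1/4}.
$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, we work in the original coordinates. Fix $\eta>0$ and set $\Sigma=\Sigma_1+\eta I$ and $\Gamma=\Gamma(\Sigma)$. Then $\nu$ satisfies the moment condition of Lemma 4.

We need only consider policies with $\mathbb E\Delta_2\le T^{-1/2}$. Let $m=T^{-1}\sum_t\delta_{y_t}$ and write

$$
\mu_T-\mu=M+v,\qquad M=\frac1T\sum_t\big(\delta_{x_t}-\mathcal N(y_t,W)\big),\qquad v=(m-\nu)*\phi_W .
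$$

Martingale orthogonality gives $\mathbb E\|F^q_M\|_2^2\le C/T$. By Markov's inequality, the event

$$
\Theta:=\mathbb E_q\|F_v^q\|_2\le LT^{-1/2}
$$

has probability tending to one. We first show that $v$ satisfies (8) on this event.

If $|x|\ge L/2$, then $q^\top x\le-cL$ for a fixed fraction of directions. Since $m*\phi_W=\mu+v$ is nonnegative,

$$
(\mu+v)\{|x|\ge L/2\}\le C\,\mathbb E_q\int_{-cL}^{1-cL}F^q_{\mu+v}(b)\,db\le C(\Theta+1/T).
$$

It follows that $m\{|y|>L\}\lessapprox T^{-1/2}$.

Let $\psi_L=\psi(\cdot/L)$, where $\psi$ is a smooth compactly supported cutoff equal to one on the unit ball. The tail bound gives $|\hat v-\widehat{\psi_Lv}|\lessapprox T^{-1/2}$. Plancherel's identity reads $2\pi\|F_v^q\|_2^2=\int|\hat v(\omega q)|^2\omega^{-2}d\omega$. Writing $\hat\psi_L*\hat v$ in polar coordinates and applying Cauchy–Schwarz gives, for $|\xi|\le L$,

$$
|\widehat{\psi_Lv}(\xi)|\le C\Theta\sup_q\big\|\omega^n\hat\psi_L(\xi-\omega q)\big\|_{L^2(d\omega)}\lessapprox T^{-1/2}.
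$$

For $|\xi|>L$, we have $|\hat v(\xi)|\le2e^{-cL^2}$. Thus $\|\hat v\|_\infty\lessapprox T^{-1/2}$.

Restricting $m$ to $|y|\le L$ changes $\hat v(\xi)$ by at most $L^CT^{-1/2}e^{-\xi^\top W\xi/2}$. Lemma 4 therefore applies to the restriction, and (8) holds for $v$ itself with a smaller $\delta$.

Now fix $q$ and let $K^2=(1+\eta)L/(q^\top\Gamma q)$. Let $\|\cdot\|_K$ be the $L^2$ norm for the probability density

$$
\rho_K(\omega)=\frac K{2\omega^2}\mathbf 1_{|\omega|\ge K}\le\frac1{2K}.
$$

With $z_t=q^\top x_t$, define $\zeta_t(\omega)=e^{\mathrm i\omega z_t}-\mathbb E[e^{\mathrm i\omega z_t}\mid\mathcal F_{t-1}]$ and $N_t=\sum_{j\le t}\zeta_j$. On the event above, Plancherel's identity and (8) give

$$
\|F^q_{\mu_T-\mu}\|_2\ge(\pi K)^{-1/2}\big(\|N_T\|_K/T-T^{-1/2-\delta}\big). \tag{11}
$$

We expand

$$
\|N_T\|_K^2=\sum_t\|\zeta_t\|_K^2+2\sum_t\operatorname{Re}\langle\zeta_t,N_{t-1}\rangle_K .
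$$

The first sum is $T(1+o(1))$, because the conditional means have modulus at most $e^{-cK^2}$ for $|\omega|\ge K$. The second sum is a martingale. The conditional density of $z_t$ is bounded, so the conditional variance of its $t$th term is at most

$$
C\int\Big|\int e^{\mathrm i\omega z}\,\overline{N_{t-1}(\omega)}\,\rho_K(\omega)\,d\omega\Big|^2dz\le\frac CK\|N_{t-1}\|_K^2 .
$$

Since $\mathbb E\|N_{t-1}\|_K^2\le T$, the martingale has variance $O(T^2/K)=o(T^2)$. Hence $\|N_T\|_K^2/T\to1$ in probability, uniformly over $q$ and the policy.

By (11), $\mathbb E\|F^q_{\mu_T-\mu}\|_2\ge(1-o(1))(\pi KT)^{-1/2}$. Average over $q$ and let $\eta\to0$. $\blacksquare$

The theorem covers every Gaussian target with covariance $\Sigma_1\succ W$. For the mixtures it covers, the constant depends only on the noise and the widest covariance, and not on the weights or means. For $W=\sigma^2I$ and $\Sigma_1=\tau^2I$, (1) gives $\Gamma=\sigma\tau\operatorname{artanh}(\sigma/\tau)I$, which yields the formula in the introduction.

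## VII. Ergodic Control of the Unicycle

The unicycle of [1] is not fully actuated, because its heading is set one step before it is used. We add noise to its position $x_t\in\mathbb R^2$:

$$
x_{t+1}=x_t+u_{1,t}\Delta t\,(\cos\theta_t,\sin\theta_t)+w_{t+1},\qquad\theta_{t+1}=\theta_t+u_{2,t}\Delta t .
$$

The initial state is fixed and the inputs are unconstrained.

**Corollary 1 (Unicycle).** If the target is wider than $2W$, then the smallest expected distance between the empirical position distribution and the target has order $\epsilon_\bullet$ in each of the four cases.

*Proof.* Theorem 1 gives the lower bound.

For the upper bound, note that the conditional mean $y_{t-1}$ of the next position is known at time $t-2$. At that time, choose a waypoint $\bar y_t$ and point $\theta_{t-1}$ along $\bar y_t-y_{t-1}$. At the next step, use $u_{1,t-1}\Delta t=|\bar y_t-y_{t-1}|$. Then

$$
x_t=\bar y_t+w_{t-1}+w_t,\qquad t\ge2 .
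$$

So the even times and the odd times each form a fully actuated system with noise covariance $2W$. Run Algorithm 1 on each, and combine Theorems 2 and 3 with the triangle inequality. With $u_{1,0}=0$, the position $x_1$ contributes $O(1/T)$. $\blacksquare$

## VIII. Conclusion

Under Gaussian process noise, feedback improves the matching of a GMM in these sliced distances only by logarithmic factors. We determined those factors for wide targets and unconstrained inputs, and found the Cramér constant for fully actuated systems when the target has a widest component. The lower bounds also cover bounded inputs, although we do not claim that they are attained there. Exact constants remain open for the other three distances, for mixtures without a widest component, and for the unicycle.
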